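# Output-polynomial algorithms for knapsack problems with sparse binary weights and any number of criteria

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knapsack Problem, Multiple Criteria Unconstrained Optimization, Output-Sensitive Enumeration, Sparse Matrices

**Abstract**

We study the unconstrained combinatorial optimization problem with one profit criterion and $m$ weight criteria with binary coefficients. Gorski, Paquete and Pedrosa computed its non-dominated set efficiently for $m=2$. We let $m$ be part of the input. For every fixed $k$, we enumerate the non-dominated set in incremental polynomial time, provided that each $a\times b$ submatrix of the weight matrix has at most $k(a+b)$ ones. This includes all instances with at most $k$ non-zero weights per item, although recognizing a single non-dominated vector is NP-hard for $k=3$. The proof rests on a new bound: under this sparsity condition, the number of attainable weight vectors is polynomial in the number of non-dominated vectors, whatever the positive profits are. With at most two non-zero weights per item, we obtain polynomial delay and polynomial space. For fixed $m$ and arbitrary binary weights, we obtain constant delay after sorting.

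## 1 Introduction

In the 0/1 multidimensional knapsack problem, a most profitable subset of $n$ items has to be chosen under $m$ capacity constraints. If the capacities are treated as criteria to be minimized, the task becomes to list all non-dominated trade-offs between the profit and the $m$ weights. This list may be exponentially long, so one asks for an *output-polynomial* algorithm, whose running time is polynomial in the sizes of the input and the output [2, 14]. The classical method is the dynamic program of Nemhauser and Ullmann [17]. Nikoleit *et al.* [18] recently showed that it is not output-polynomial for general weights, even if $m=1$.

Gorski, Paquete and Pedrosa [12] considered binary weights. For $m=2$, their greedy algorithm finds the non-dominated set in $O(n^2)$ time, with constant time per vector after sorting. They also observed that the greedy strategy fails for $m=3$. Later work treats one general and one binary criterion on matroids [11] and for $M^\natural$-convex functions [8]. For a fixed number of criteria, Bökler *et al.* [2] note that polynomially solvable $\varepsilon$-constraint problems yield an output-polynomial algorithm. The underlying bound on the number of subproblems [15] has an exponent that grows linearly in $m$, as does the $O(n^{m+1})$ bound of dynamic programming for binary weights.

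In this article we remove the restriction on the number of criteria. Call the weight matrix *$k$-sparse* if each of its $a\times b$ submatrices has at most $k(a+b)$ ones. We prove the following for binary weights and arbitrary positive integer profits.

1. If the weight matrix is $k$-sparse, the first $t$ non-dominated vectors are found in $O(n\log n+nm\,t^{O(k)})$ time, for every $t$ up to the size of the non-dominated set (Theorem 3.8). The exponent does not depend on $m$.
2. If each item has at most two non-zero weights, the non-dominated set is enumerated with polynomial delay and polynomial space, again with $m$ part of the input (Theorem 4.4).
3. If $m$ is fixed, no sparsity assumption is needed, and the non-dominated set is enumerated with constant delay and $O(n)$ space after $O(n\log n)$ pre-processing (Theorem 4.5).

Each of the three classes contains all instances of [12], and the third statement contains their time bound. To our knowledge, no output-polynomial bound was known for the first two classes.

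The first statement is the main result. It does not come from solving the knapsack subproblems quickly, since these are NP-hard for $k=3$. We show instead that the non-dominated set is always large: its cardinality, raised to the power $17k$, bounds the number of all attainable weight vectors (Corollary 3.6). This exponent is optimal up to a constant factor. Our starting point is the rectangle of efficient solutions found in [12, Theorem 4.12]. Bökler *et al.* [2, Proposition 3.2] had already shown that incremental enumeration can coexist with an NP-hard decision problem, using a problem in which every solution is efficient. The second and third statements combine known exchange arguments with reverse search, and we credit these tools where they are used.

Section 2 fixes the notation. Section 3 treats sparse weights, and Section 4 gives the two algorithms with bounded delay. Section 5 discusses what remains open.

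## 2 Notation and Pre-Processing

Let $N$ be a set of $n$ items. Each item $s$ has a positive integer profit $p(s)$ and a weight vector $w(s)=(w^1(s),\dots,w^m(s))\in\{0,1\}^m$. The weight vectors are the columns of the $m\times n$ *weight matrix* $W$. A *knapsack* is a subset $S\subseteq N$, and $p(S)$ and $w(S)$ are the sums over its items. Vectors are compared componentwise. We write $|c|$ for the $\ell_1$-norm of $c$, $\mathbf e_j$ for the $j$-th unit vector, $\triangle$ for symmetric difference, and $\mathbb N=\{0,1,\dots\}$.

**Definition 2.1 (Problem ($m$-KP$_\le$))** *For a capacity $c\in\mathbb N^m$, determine $\rho(c)=\max\{p(S): S\subseteq N,\ w(S)\le c\}$. A maximizer is called $c$-optimal.*

A knapsack $T$ *dominates* $S$ if $p(T)\ge p(S)$, $w(T)\le w(S)$ and $(p(T),w(T))\neq(p(S),w(S))$. A knapsack that is not dominated is *efficient*.

**Definition 2.2 (Problem ($m$-MP))** *List, without repetition, the non-dominated set $\mathcal Z^{ND}=\{(p(S),w(S)) : S \text{ efficient}\}$.*

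Items of weight zero belong to every efficient knapsack and only shift its profit. We remove them, so $|w(s)|\ge1$ from now on. For $M\subseteq N$, the set of attainable weight vectors is
$$\mathcal G(M)=\{w(S):S\subseteq M\}.$$

**Definition 2.3** *Let $k$ be a positive integer. The matrix $W$ is $k$-sparse if any $a$ rows and $b$ columns of $W$ meet in at most $k(a+b)$ ones.*

This holds if every column has at most $k$ ones, and also if every row has at most $k$ ones. It holds with $k=2$ if the bipartite incidence graph of $W$ is planar. Appending $r$ arbitrary binary rows or columns increases $k$ by at most $r$.

Call $c\in\mathbb N^m$ *tight* if every $c$-optimal knapsack has weight exactly $c$.

**Lemma 2.4** *We have $\mathcal Z^{ND}=\{(\rho(c),c): c\text{ tight}\}$. Moreover, $c$ is tight if and only if $\rho(c-\mathbf e_j)<\rho(c)$ for all $j$ with $c^j>0$.*

*Proof.* Let $S$ be efficient and $c=w(S)$. Then $S$ is $c$-optimal, and any $c$-optimal knapsack of a different weight would dominate it. So $c$ is tight. Conversely, let $c$ be tight and let $S$ be $c$-optimal. A knapsack dominating $S$ would be $c$-optimal and thus have the same criteria vector, which is impossible. Finally, a $c$-optimal knapsack with $w^j(S)<c^j$ exists exactly when $c^j>0$ and $\rho(c-\mathbf e_j)=\rho(c)$. □

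Running times count arithmetic operations and comparisons. All numbers that occur have polynomial encoding length. The *delay* of an algorithm is the longest time it spends without producing an output or stopping. It runs in *incremental polynomial time* if this waiting time is polynomial in the input size and the number of outputs already produced.

We use two pre-processing steps, each taking $O(nm+n\log n)$ time. For Section 3, we number the items $s_1,\dots,s_n$ in the usual greedy order, so that the ratios
$$\sigma_i=\frac{p(s_i)}{|w(s_i)|}$$
satisfy $\sigma_1\ge\dots\ge\sigma_n>0$. We put $N_i=\{s_1,\dots,s_i\}$ and $\mathcal G_i=\mathcal G(N_i)$. For Section 4, we group the items by their weight vector, or *type*, and sort each group by profit as in [12]. For each type $\tau$ and each $x$, we store the sum $P_\tau(x)$ of its $x$ largest profits.

## 3 An incremental algorithm for Problem ($m$-MP) with sparse weights

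The algorithm of this section computes the tables
$$f_i(c)=\max\{p(S):S\subseteq N_i,\ w(S)=c\},\qquad c\in\mathcal G_i,$$
starting from $f_0(0)=0$. Reading missing entries as $-\infty$, we have
$$f_i(c)=\max\{f_{i-1}(c),\ f_{i-1}(c-w(s_i))+p(s_i)\}.\tag{1}$$

We first identify entries of an intermediate table that no later item can cause to become dominated. We then show that there are enough of them to pay for the next table.

### 3.1 Certified vectors

**Definition 3.1** *Let $1\le i\le n$. A vector $c\in\mathcal G_i$ is certified at stage $i$ if*
$$f_i(c)-\sigma_i|c|\ \ge\ f_i(c')-\sigma_i|c'|\qquad\text{for all } c'\in\mathcal G_i \text{ with } c'\le c.$$

This is a Lagrangian test in the spirit of Everett [7]. Put $p_i(S)=p(S)-\sigma_i|w(S)|$. The function $p_i$ is additive over items. By the ordering, it is non-negative on the items of $N_i$ and non-positive on all others.

**Lemma 3.2** *If $c$ is certified at stage $i$, then $(f_i(c),c)\in\mathcal Z^{ND}$.*

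*Proof.* Let $T\subseteq N$ satisfy $w(T)\le c$. The vector $w(T\cap N_i)$ belongs to $\mathcal G_i$ and is at most $c$, so
$$p_i(T)\le p_i(T\cap N_i)\le f_i(c)-\sigma_i|c|.$$
It follows that $p(T)\le f_i(c)-\sigma_i(|c|-|w(T)|)$. Since $\sigma_i>0$, we get $p(T)\le f_i(c)$, with strict inequality unless $w(T)=c$. Hence no knapsack dominates one that attains $f_i(c)$. □

Let $J\subseteq\{1,\dots,m\}$ and $j\in J$. An item $s$ is *private to $j$* with respect to $J$ if $w^j(s)=1$ and $w^{l}(s)=0$ for all $l\in J\setminus\{j\}$. Its weights outside $J$ are arbitrary. Let $n_j(M,J)$ be the number of such items in $M\subseteq N$, and define
$$L(M)=\max_{J}\ \prod_{j\in J}\bigl(n_j(M,J)+1\bigr).$$
The number $L(M)\ge1$ does not depend on the profits, and it does not decrease when $M$ grows. The algorithm never computes it.

**Lemma 3.3** *At least $L(N_i)$ vectors are certified at stage $i$. In particular, $|\mathcal Z^{ND}|\ge L(N)$.*

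*Proof.* Fix a set $J$ attaining $L(N_i)$, and integers $a_j$ with $0\le a_j\le n_j(N_i,J)$ for $j\in J$. Consider the problem
$$\max\{p_i(S): S\subseteq N_i,\ w^j(S)\le a_j \text{ for all } j\in J\},\tag{2}$$
and choose a maximizer $S$ of largest cardinality.

Suppose that $w^j(S)<a_j$ for some $j\in J$. Then some item $s\in N_i$ private to $j$ is missing from $S$. The knapsack $S\cup\{s\}$ is feasible for (2), and $p_i(s)\ge0$. This contradicts the choice of $S$. Thus $w^j(S)=a_j$ for every $j\in J$.

Let $c=w(S)$. Every $T\subseteq N_i$ with $w(T)\le c$ is feasible for (2), so $p_i(T)\le p_i(S)\le f_i(c)-\sigma_i|c|$. Therefore $c$ is certified. Different choices of $(a_j)_{j\in J}$ give different vectors $c$, and there are $L(N_i)$ choices. The last claim follows from Lemma 3.2 with $i=n$. □

For $m=2$ and $J=\{1,2\}$, the vectors $(a_1,a_2)$ at stage $n$ form the rectangle of [12, Theorem 4.12]. For larger $m$, it may be that no item has a unit vector as its weight. The freedom to choose $J$ is then essential.

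### 3.2 A lower bound on the number of non-dominated vectors

We begin with items that have few non-zero weights. The set $J$ is chosen by random sampling, a device familiar from the unique coverage problem [4]. Below, $e$ is Euler's number.

**Lemma 3.4** *Let $M\subseteq N$, and let $k$ be a positive integer with $|w(s)|\le k$ for all $s\in M$. Then*
$$|\mathcal G(M)|\ \le\ \prod_{j=1}^m\bigl(w^j(M)+1\bigr)\ \le\ L(M)^{ek}.$$

*Proof.* The first inequality is clear. Write $d_j=w^j(M)$, and put each row into $J$ independently with probability $1/k$.

Fix $j$ with $d_j>0$. Given $j\in J$, each of the $d_j$ items of $M$ with a one in row $j$ is private to $j$ with probability at least $(1-1/k)^{k-1}\ge 1/e$. For $k=1$ this probability is 1. Hence
$$\mathbb E\bigl[n_j(M,J)\mid j\in J\bigr]\ge d_j/e.$$
By concavity, $\log(1+x)\ge (x/d_j)\log(1+d_j)$ for $0\le x\le d_j$. Rows with $d_j=0$ contribute nothing to either sum below, so
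$$\log L(M)\ \ge\ \mathbb E\sum_{j\in J}\log\bigl(1+n_j(M,J)\bigr)\ \ge\ \frac1{ek}\sum_{j=1}^m\log(1+d_j).\qquad\square$$

A sparse matrix may also have columns with many ones. We show that a large number of such columns forces a large identity submatrix.

**Theorem 3.5** *If $W$ is $k$-sparse, then $|\mathcal G(M)|\le L(M)^{17k}$ for every $M\subseteq N$.*

*Proof.* Let $B=\{s\in M:|w(s)|>3k\}$. Lemma 3.4 applied to $M\setminus B$ gives
$$|\mathcal G(M)|\le 2^{|B|}\,|\mathcal G(M\setminus B)|\le 2^{|B|}L(M)^{3ek}.$$
Since $8+3e<17$, it suffices to prove $2^{|B|}\le L(M)^{8k}$. We may assume that $B\ne\emptyset$.

Call row $j$ *heavy* if $w^j(B)>2k$, and let $h$ be the number of heavy rows. Sparsity, applied to the heavy rows and the columns $B$, gives $2kh\le k(h+|B|)$. Thus $h\le|B|$.

Let $B'$ be the set of items of $B$ whose ones all lie in heavy rows. Sparsity, applied to the heavy rows and the columns $B'$, gives $3k|B'|\le k(h+|B'|)$. Thus $|B'|\le h/2\le|B|/2$, and $A=B\setminus B'$ has at least $|B|/2$ items.

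For each $s\in A$, choose a row $j(s)$ that is not heavy and has $w^{j(s)}(s)=1$. Form a graph on $A$ by joining distinct items $s,s'$ whenever $w^{j(s)}(s')=1$ or $w^{j(s')}(s)=1$. Row $j(s)$ has a one in at most $2k-1$ other items of $A$. The graph therefore has at most $(2k-1)|A|$ edges, and its average degree is at most $4k-2$.

By Turán's theorem, a graph with $v$ vertices and average degree $d$ has an independent set of size at least $v/(d+1)$. So there is an independent set $I\subseteq A$ with
$$|I|\ge\frac{|A|}{4k-1}\ge\frac{|B|}{8k}.$$
By independence, the rows $j(s)$ for $s\in I$ are distinct. Moreover, each $s\in I$ is private to $j(s)$ with respect to $J=\{j(s'):s'\in I\}$. Hence $L(M)\ge2^{|I|}\ge2^{|B|/(8k)}$. □

Together with Lemma 3.3, these bounds give the following.

**Corollary 3.6** *If $W$ is $k$-sparse, then for all positive profits*
$$|\mathcal Z^{ND}|\ \le\ |\mathcal G(N)|\ \le\ |\mathcal Z^{ND}|^{17k}.$$
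*If every item has at most $k$ non-zero weights, the exponent $17k$ can be replaced by $ek$.*

Every intermediate list of criteria vectors in the Nemhauser–Ullmann algorithm has at most $|\mathcal G(N)|$ entries. For $k$-sparse binary weights with $k$ fixed, that algorithm is therefore output-polynomial in every item order, in contrast to the general case [18].

The next example shows that the exponent must grow linearly in $k$.

**Example 3.7** Let $m=k$. For each $i=1,\dots,k$, take $q$ items of profit 1 and weight $\mathbf e_1+\dots+\mathbf e_i$. The $k$ types are linearly independent, so $|\mathcal G(N)|=(q+1)^k$. The first weight of a knapsack equals its profit. Among the knapsacks of a given profit, taking items in increasing order of $i$ minimizes all weights at once. Hence $|\mathcal Z^{ND}|=kq+1$.

As $q\to\infty$, we see that neither exponent in Corollary 3.6 can be smaller than $k$. For $q=1$ we have $|\mathcal G(N)|=2^n$ and $|\mathcal Z^{ND}|=n+1$, so no polynomial bound of this kind holds for all binary matrices.

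### 3.3 The algorithm

Algorithm 1 outputs each vector as soon as it is certified and collects the remaining ones at the end. It does not need to know $k$.

> **Algorithm 1** Incremental algorithm for Problem ($m$-MP)
>
> **input:** An instance with binary weights.
> **output:** The set $\mathcal Z^{ND}$.
>
> 1. *Stage 0.* Sort the items by ratio. Set $f_0(0)=0$, output $(0,0)$ and mark the weight vector $0$.
> 2. *Stages $i=1,\dots,n$.* Compute $\mathcal G_i$ and $f_i$ by (1), keeping all marks. For each unmarked $c$ certified at stage $i$, output $(f_i(c),c)$ and mark $c$.
> 3. *Stage $n+1$.* Output $(f_n(c),c)$ for each unmarked $c\in\mathcal G_n$ that satisfies $f_n(c)>f_n(c')$ for all $c'\in\mathcal G_n\setminus\{c\}$ with $c'\le c$.

**Theorem 3.8** *Let $W$ be $k$-sparse and put $\gamma=17k$. If every item has at most $k$ non-zero weights, one may put $\gamma=ek$. Algorithm 1 outputs exactly the vectors of $\mathcal Z^{ND}$, each once. For every $t$ with $1\le t\le|\mathcal Z^{ND}|$, it has produced $t+1$ vectors or stopped after*
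$$O\bigl(n\log n+nm\,t^{2\gamma}\bigr)$$
*operations, with an absolute implied constant. For fixed $k$, Problem ($m$-MP) with $k$-sparse binary weights is thus solvable in incremental polynomial time, with $m$ part of the input.*

*Proof.* The vector $(0,0)$ is non-dominated because no item has weight zero. The outputs of stages $1,\dots,n$ are non-dominated by Lemma 3.2. The test in stage $n+1$ characterizes non-dominance. Each weight vector belongs to at most one non-dominated vector, so the marks suppress exactly the repetitions.

Let $i\ge1$ be the stage in which the $(t+1)$-st vector is output or, if $t=|\mathcal Z^{ND}|$, the algorithm stops. By Lemma 3.3, at least $L(N_{i-1})$ vectors had been output at the end of stage $i-1$. This also holds for $i=1$, since $L(\emptyset)=1$. Hence $L(N_{i-1})\le t$, and Theorem 3.5 or Lemma 3.4 gives $|\mathcal G_{i-1}|\le t^\gamma$.

The sets $\mathcal G_0,\mathcal G_1,\dots$ are nested, and each is at most twice as large as its predecessor. All tables used through stage $i$ therefore have at most $2t^\gamma$ entries. A stage can be carried out by comparing all pairs of entries, in $O(m\,t^{2\gamma})$ operations. There are at most $n+1$ such stages, and the pre-processing takes $O(nm+n\log n)$ operations. □

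Storing a pointer to a maximizing term of (1) with each entry also yields an efficient knapsack for each output, within the same bound.

The theorem applies even where a single vector is hard to recognize.

**Proposition 3.9** *Deciding whether a given vector belongs to $\mathcal Z^{ND}$ is NP-hard if $m$ is part of the input, even with unit profits and exactly three non-zero weights per item.*

*Proof.* Take an instance of the NP-complete problem Exact Cover by 3-Sets [10] on $m=3q$ elements. Use the incidence vectors of its sets as weights, with unit profits. Every knapsack satisfies $|w(S)|=3p(S)$, so every knapsack is efficient. Thus $(q,1,\dots,1)\in\mathcal Z^{ND}$ if and only if an exact cover exists. □

## 4 Algorithms with bounded delay for Problem ($m$-MP)

In two cases the tables can be avoided. We show that the tight vectors are connected by short monotone steps, and then traverse them without storing earlier outputs.

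### 4.1 Connectedness in the weight space

We use the following observation twice. Let $S$ be $c$-optimal, let $\bar S$ be $\bar c$-optimal, and let $K\subseteq S\triangle\bar S$. Then
$$p(S\triangle K)+p(\bar S\triangle K)=p(S)+p(\bar S)=\rho(c)+\rho(\bar c).\tag{3}$$
So if $w(S\triangle K)\le\bar c$ and $w(\bar S\triangle K)\le c$, these two knapsacks are $\bar c$-optimal and $c$-optimal, respectively.

The next lemma is a sensitivity bound of the type introduced by Cook *et al.* [3]. Its proof follows the use of the Steinitz lemma in [5, 6]. Put $D_m=(2m+1)^m$.

**Lemma 4.1** *Let $c,\bar c\in\mathbb N^m$ with $|c-\bar c|=1$. Let $S$ be $c$-optimal and $\bar S$ be $\bar c$-optimal. There is a set $K\subseteq S\triangle\bar S$ such that $S\triangle K$ is $\bar c$-optimal, $\bar S\triangle K$ is $c$-optimal, and*
$$|K|\le D_m,\qquad |w(K\cap\bar S)-w(K\cap S)|\le D_m.$$

*Proof.* The Steinitz lemma [13] states that vectors in $\mathbb R^m$ of norm at most 1 and sum zero can be ordered so that all partial sums have norm at most $m$. Apply it, with the maximum norm, to a zero-sum family of $r>D_m$ vectors in $\{-1,0,1\}^m$. Two of the partial sums of lengths $0,\dots,r-1$ coincide, so the family has a proper non-empty zero-sum subfamily. By induction, every zero-sum family in $\{-1,0,1\}^m$ splits into zero-sum blocks of at most $D_m$ vectors.

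Let $u=c-w(S)$ and $\bar u=\bar c-w(\bar S)$. Consider the family consisting of

- $w(s)$ for $s\in\bar S\setminus S$, and $-w(s)$ for $s\in S\setminus\bar S$;
- $|\bar u^j-u^j|$ copies of $\operatorname{sign}(\bar u^j-u^j)\,\mathbf e_j$ for each $j$;
- the single vector $c-\bar c$.

Its sum is zero. Split it into blocks and take the block containing the last vector. Let $K$ be the set of items in this block, and let $v$ be the sum of its vectors of the second kind. Then $|K|+|v|+1\le D_m$ and
$$w(K\cap\bar S)-w(K\cap S)=\bar c-c-v,$$
which gives both bounds. Furthermore,
$$w(S\triangle K)=\bar c-(u+v),\qquad w(\bar S\triangle K)=c-(\bar u-v).$$
In each component, $u+v$ and $\bar u-v$ lie between $u$ and $\bar u$, so they are non-negative. Optimality follows from (3). □

With at most two ones per item, the items are edges of a multigraph on the rows. The Steinitz lemma can then be replaced by the classical decomposition into alternating trails (see [16] for related exchange properties of degree sequences).

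**Theorem 4.2** *Let $D=2$ if every item has at most two non-zero weights, and $D=D_m$ otherwise. For every tight $c\ne0$ there is a tight $c'\le c$ with $1\le|c-c'|\le D$.*

*Proof.* Choose $j$ with $c^j>0$ and put $\bar c=c-\mathbf e_j$. Let $S$ be $c$-optimal, so that $w(S)=c$. Let $\bar S$ be a $\bar c$-optimal knapsack with $|w(\bar S)|$ minimal. It is efficient, so $c'=w(\bar S)\le\bar c$ is tight.

In general, take $K$ from Lemma 4.1. The knapsack $\bar S\triangle K$ is $c$-optimal and hence has weight $c$. Thus $|c-c'|=|w(K\cap S)-w(K\cap\bar S)|\le D_m$.

Now let every item have at most two ones. Since $w(\bar S)\le w(S)$, we can pair, in each row, every one belonging to an item of $\bar S\setminus S$ with a different one belonging to an item of $S\setminus\bar S$. The unpaired ones all belong to $S\setminus\bar S$, and counting them by row gives the vector $c-c'$.

Form a multigraph on $S\triangle\bar S$ with an edge for each pair. Let $K$ be a connected component containing an unpaired one in row $j$. The vector $\delta=w(K\cap S)-w(K\cap\bar S)$ counts the unpaired ones of $K$ by row, so $\mathbf e_j\le\delta\le c-c'$. The component has at most $2|K|$ ones and at least $|K|-1$ pairs. Therefore $|\delta|\le2$.

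We have $w(S\triangle K)=c-\delta\le\bar c$ and $w(\bar S\triangle K)=c'+\delta\le c$. By (3), $\bar S\triangle K$ is $c$-optimal. Since $c$ is tight, $c'+\delta=c$. □

### 4.2 Enumeration without filtering

We apply reverse search [1] with Uno's alternating output rule [19]. Let $D$ be as in Theorem 4.2, and fix an order on
$$\Delta=\{\delta\in\mathbb N^m:1\le|\delta|\le D\}.$$

**Lemma 4.3** *The set $\mathcal Z^{ND}$ can be enumerated by a walk on the tight vectors that starts at $0$ and takes steps of length at most $D$. Between two outputs, and after the last one, the walk makes $O(m|\Delta|^2)$ evaluations of $\rho$. Each is at a capacity within distance $2D+1$ of the current vector and needs $O(m)$ further operations. Apart from $\Delta$ and the evaluations, $O(m)$ numbers are stored.*

*Proof.* Define the *parent* of a tight $c\ne0$ as $c-\delta$, where $\delta$ is the first element of $\Delta$ for which $c-\delta$ is non-negative and tight. It exists by Theorem 4.2. Parents have smaller norm, so the tight vectors form a tree with root $0$.

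Traverse this tree depth first. At $c$, scan $\Delta$ and descend to $c+\delta$ whenever this vector is tight and has parent $c$. When the scan at $c\ne0$ ends, recompute its parent $c-\delta$ and resume the parent's scan after $\delta$. No stack is needed.

Call entering or leaving a node an *event*. Consecutive events are separated by $O(|\Delta|^2)$ tightness tests, all within distance $2D$ of the current vector. By Lemma 2.4, a test needs at most $m+1$ evaluations of $\rho$.

Keep the parity of the depth. Output $(\rho(c),c)$ on entering $c$ if its depth is even, and on leaving $c$ if its depth is odd. Each node is output once. After entering an odd node, we either enter an even child or leave the odd node. After leaving an even node, we enter an even sibling, leave its odd parent, or stop. So at least one of any two consecutive events produces an output. □

**Theorem 4.4** *If every item has at most two non-zero weights, Problem ($m$-MP) is solvable with polynomial delay and polynomial space, with $m$ part of the input.*

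*Proof.* Here $|\Delta|=O(m^2)$, so Lemma 4.3 needs $O(m^5)$ evaluations between outputs. Build a multigraph on $\{0,1,\dots,m\}$. An item with ones in rows $j$ and $l$ becomes an edge $jl$, and an item with a single one in row $j$ becomes an edge $0j$. Then $\rho(c)$ is the largest profit of an edge set with degree at most $c^j$ at each $j\ge1$ and at most $n$ at $0$. This maximum-weight degree-constrained subgraph problem is solvable in polynomial time [9]. □

**Theorem 4.5** *For arbitrary binary weights, Problem ($m$-MP) is solvable with delay $(m+1)^{O(m^2)}$ after $O(nm+n\log n)$ pre-processing. For fixed $m$, the delay is constant, the space is $O(n)$, and the total time is $O(n\log n+|\mathcal Z^{ND}|)$.*

*Proof.* Replacing the items of each type in a knapsack by equally many most profitable items of that type preserves the weight and does not lower the profit. We can therefore maintain a $c$-optimal knapsack as a vector $x=(x_\tau)$ of fewer than $2^m$ counts, with profit $\sum_\tau P_\tau(x_\tau)$. At $c=0$ we take $x=0$.

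Let $\bar c\in\mathbb N^m$ with $|\bar c-c|=1$. By Lemma 4.1, some count vector $x+g$ with $|g|\le D_m$ is $\bar c$-optimal. Every partial sum of $\sum_\tau g_\tau\tau$ then lies in $\{-D_m,\dots,D_m\}^m$.

Run a dynamic program over the types, with these partial sums as states. At type $\tau$, allow each $g_\tau\in\{-D_m,\dots,D_m\}$ for which $x_\tau+g_\tau$ is a possible count, and add the profit $P_\tau(x_\tau+g_\tau)$. Choose the best final state $y$ with $\sum_\tau x_\tau\tau+y\le\bar c$. This gives a $\bar c$-optimal count vector in
$$O\bigl(m2^m(2D_m+1)^{m+1}\bigr)=(m+1)^{O(m^2)}$$
operations.

Each evaluation and each step in Lemma 4.3 takes at most $2D_m+1$ such unit changes of the capacity within $\mathbb N^m$. Since $|\Delta|\le(D_m+1)^m$, the delay bound follows. Besides the sorted items and the sums $P_\tau$, the storage depends only on $m$. □

Since $|\mathcal Z^{ND}|\le(n+1)^m$, the total time is $O(n^m)$ for every fixed $m\ge2$. For $m=2$ this is the bound of [12].

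## 5 Discussion and conclusions

Efficient enumeration for binary weights extends well beyond two weight criteria. Constant delay holds for every fixed $m$. When $m$ is part of the input, two non-zero weights per item allow polynomial delay and space, and any fixed sparsity allows incremental polynomial time. These are complexity results. The exponents and the constants depending on $m$ are large, and we report no experiments.

Two questions remain open. First, we do not know whether polynomial delay is possible with three non-zero weights per item. By Proposition 3.9, the tightness test of Section 4 is then NP-hard.

Second, we have not settled whether Problem ($m$-MP) is output-polynomial for all binary weight matrices when $m$ is part of the input. Example 3.7 shows that such an algorithm could not list all attainable weight vectors, as Algorithm 1 does.
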